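# Decidable and Undecidable Theories of Uncertainty Reduction in Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logical accounts of uncertain and changing argumentation frameworks usually fix a finite universe of arguments. We study the laws of uncertainty reduction that hold whatever the size of that universe. They are written in a modal language that speaks of necessary and possible acceptance and quantifies over the ways of becoming better informed. For nine formalisms and nine semantics, we determine whether these laws are decidable. They are $\Pi^0_1$-complete for incomplete frameworks, for their argument- and attack-incomplete subclasses, and for rich incomplete frameworks, under the eight semantics other than the naive one. In these cases there is no recursive axiomatisation and no computable bound on the universe needed to refute a formula. Hardness holds without nested modalities, and also, with nesting, for formulas about just two arguments. All remaining cases are decidable, including the maximally expressive constrained frameworks. Under the same eight semantics, adding control arguments and controllability statements to constrained frameworks brings undecidability back.

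## 1 Introduction

Abstract argumentation studies which arguments can reasonably be upheld in the presence of conflicts. Its standard model is Dung's *argumentation framework* (AF) [10], a directed graph of arguments and attacks. A participant in a debate seldom knows this graph exactly, especially when it is the graph her opponent has in mind, and what she knows changes as the debate goes on. This has led to research on (i) qualitative uncertainty about AFs and (ii) their dynamics.

On the side of (i), an uncertain framework stands for a set of AFs, called its *completions*. Incomplete AFs [4] and rich incomplete AFs [18] generate this set by marking arguments and attacks as uncertain. Other formalisms then restrict it by dependencies [12, 13] or by a propositional constraint [19, 25].

On the side of (ii), many kinds of change have been considered [9]. The most basic one under uncertainty is that the agent learns something and discards some completions. It underlies the notions of stability and relevance [20, 21], which ask whether further inquiry can still affect an argument, and which inquiry can.

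Yuste-Ginel and Herzig [25] brought the two topics together in the dynamic logic of propositional assignments. They ordered the formalisms by expressivity, placed them on an informal scale from "combinatorial" to "logical", and outlined a general theory of change under uncertainty. Their encodings work over a fixed finite universe, assumed to be large enough. This is harmless when a given framework is to be checked. A general theory, however, should tell us which principles hold of *all* frameworks, including those with many more arguments than the principle mentions. Can such a theory be decided, or at least axiomatised? How large must the universe be?

We answer these questions for uncertainty reduction, covering the nine formalisms compared in [25] and the nine semantics encoded there.

1. For the four combinatorial formalisms, under every semantics but the naive one, the laws are $\Pi^0_1$-complete. It is even undecidable whether a given table lists exactly the sets of outcomes that can remain possible as some framework is refined. Formulas about two arguments already have an undecidable validity problem.
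2. In every other case both problems are decidable. For the four logical formalisms, a universe of $3k+1$ arguments suffices for a formula about $k$ arguments.
3. Under every semantics but the naive one, the laws of the control constrained frameworks of [25] are undecidable once controllability can be expressed.

The informal scale of [25] thus contains a sharp boundary, and the most expressive formalisms lie on its decidable side.

The closest earlier results are the recent proofs that Medvedev's logic [2, 22] and the logic Cheq [24] are undecidable. Those logics allow arbitrary persistent valuations on states of information, whereas acceptance statements are determined by the completions alone. For Medvedev's logic this restriction restores decidability. We show that for the frames of Cheq it does not. Theorem 1 is proved by a direct topological argument, while Theorems 2 and 4 use the undecidability of Medvedev's logic.

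Section 2 gives the background and Section 3 introduces refinements and their laws. Section 4 establishes the classification, and Section 5 treats control arguments. Section 6 discusses related work and open problems. All proofs are in the Appendix.

## 2 Background

Arguments come from a countably infinite supply. Every framework is finite, but there is no common bound on their size.

### 2.1 Argumentation Frameworks and their Semantics

An **AF** is a pair $(A,R)$ with $R\subseteq A\times A$. The **range** of $E\subseteq A$ consists of $E$ and the arguments it attacks. The set $E$ is **conflict-free** if it attacks none of its members, and it **defends** $a$ if it attacks every attacker of $a$. A conflict-free set is **admissible** if it defends its members.

We consider the following extensions [3].

- A **complete** extension ($co$) is an admissible set containing all it defends. The **grounded** extension ($gr$) is the least complete one. The **preferred** extensions ($pr$) are the maximal complete ones, and the **semi-stable** extensions ($se$) are the complete ones with maximal range.
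- The **ideal** extension ($id$) is the largest admissible set contained in all preferred extensions. The **eager** extension ($ea$) is defined likewise from the semi-stable ones.
- A conflict-free set is **naive** ($na$) if it is maximal, **stage** ($stg$) if its range is maximal, and **stable** ($st$) if its range is $A$.

Throughout, $\sigma$ is one of these nine semantics. Only stable extensions can fail to exist. When they exist, they coincide with the semi-stable and with the stage extensions.

Let $Q\subseteq A$ be non-empty. The **outcome** of $(A,R)$ on $Q$ is the pair $(C,S)$. Here $C$ contains the members of $Q$ that are **credulously accepted** (in some $\sigma$-extension), and $S$ those that are **sceptically accepted** (in all of them). Every outcome is **feasible** in the following sense:

- $S=C$, if $\sigma\in\{gr,id,ea\}$;
- $S\subseteq C$ or $(C,S)=(\emptyset,Q)$, if $\sigma=st$;
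- $S\subseteq C$, otherwise.

### 2.2 Formalisms for Qualitative Uncertainty

A **rich incomplete AF** (rIAF) has disjoint sets $A^F,A^?$ of fixed and uncertain arguments. It also has pairwise disjoint relations $R^F,R^?,R^\leftrightarrow$ on $A^F\cup A^?$, the last being symmetric and irreflexive. Its **completions** are the AFs $(A,R)$ such that:

- $A^F\subseteq A\subseteq A^F\cup A^?$;
- $R^F\cap A^2\subseteq R\subseteq (R^F\cup R^?\cup R^\leftrightarrow)\cap A^2$; and
- $R$ contains $(x,y)$ or $(y,x)$ whenever $(x,y)\in R^\leftrightarrow\cap A^2$.

An **IAF** is an rIAF with $R^\leftrightarrow=\emptyset$. It is an **att-IAF** if $A^?=\emptyset$ and an **arg-IAF** if $R^?=\emptyset$. We call these four formalisms **combinatorial**.

A valuation of the variables $\mathtt{aw}_x$ and $\mathtt r_{x,y}$ **represents** an AF. Its arguments are the $x$ with $\mathtt{aw}_x$ true, and its attacks are the pairs of such arguments with $\mathtt r_{x,y}$ true. We call the next four formalisms **logical**.

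- A **constrained IAF** (cIAF) is a finite set of arguments with a Boolean formula over their variables. Its completions are the AFs represented by the models of the formula.
- A **cIAF$^{JM}$** is an IAF whose completions are filtered by such a formula.
- A **d-arg-IAF** is an arg-IAF whose completions are filtered by dependencies on sets of uncertain arguments. These are $\mathsf{OR}(Y)$ (some member is present), $\mathsf{NAND}(Y)$ (some member is absent), $\mathsf{CHOICE}(Y)$ (exactly one member is present), and $Y\Rightarrow Z$ (if all of $Y$ is present, so is a member of $Z$).
- A **d-att-IAF** is an att-IAF with the same dependencies on uncertain attacks.

The ninth formalism is that of plain AFs, each of which is its own only completion. A **structure** is a member $X$ of one of these classes whose set $\mathsf{comp}(X)$ of completions is non-empty. It is **over $Q$** if every completion contains $Q$.

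### 2.3 Medvedev's Logic

Intuitionistic formulas are built from variables $p_j$ and $\bot$ by $\land,\lor,\to$. We read their Kripke models downwards. A model is a finite poset in which a variable true at a point is true at all smaller points. An implication $\psi\to\chi$ holds at a point if $\chi$ holds at every smaller or equal point where $\psi$ holds.

**Medvedev's logic** $\mathsf{ML}$ consists of the formulas true in all models on the non-empty subsets of a finite set, ordered by inclusion. We use two known results.

- **(M1)** $\mathsf{ML}$ is $\Pi^0_1$-complete [2, 22].
- **(M2)** Every formula of $\mathsf{ML}$ is true in every model on a finite distributive lattice with its least element removed ([15], where the order is reversed).

## 3 Refinements and their Laws

Fix a formalism $\mathcal X$. A structure $Y\in\mathcal X$ is a **refinement** of $X\in\mathcal X$ if $\mathsf{comp}(Y)\subseteq\mathsf{comp}(X)$. For IAFs, refining amounts to settling some uncertain elements as present or absent, as in [21]. In a logical formalism one may also learn a constraint.

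For each argument $a$ we take two **acceptance variables**, $\mathtt{cr}_a$ and $\mathtt{sc}_a$. They are true of an AF when $a$ is credulously, respectively sceptically, accepted. With $\alpha$ ranging over their Boolean combinations, **formulas** are given by

$$\varphi ::= \mathsf N\alpha\mid\neg\varphi\mid\varphi\land\varphi\mid\Box\varphi .$$

The connectives are classical, and

- $X\models\mathsf N\alpha$ if $\alpha$ is true of every completion of $X$;
- $X\models\Box\varphi$ if $Y\models\varphi$ for every refinement $Y$ of $X$.

We put $\mathsf P\alpha=\neg\mathsf N\neg\alpha$ and $\Diamond\varphi=\neg\Box\neg\varphi$. The four usual acceptance problems are then expressed by $\mathsf N\mathtt{cr}_a$, $\mathsf N\mathtt{sc}_a$, $\mathsf P\mathtt{cr}_a$ and $\mathsf P\mathtt{sc}_a$. The **depth** of a formula is its nesting depth of $\Box$. A formula is a **law** of $(\mathcal X,\sigma)$ if it is true at every structure of $\mathcal X$ over the arguments it mentions.

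> **$(\mathcal X,\sigma)$-Validity**
> **Given:** A formula $\varphi$.
> **Question:** Is $\varphi$ a law of $(\mathcal X,\sigma)$?

Our second problem involves no logical language. For $X$ over $Q$, let $\mathsf{out}(X)$ be the set of outcomes of its completions on $Q$. The **profile** of $X$ on $Q$ is
$$\{\mathsf{out}(Y)\mid Y\text{ is a refinement of }X\}.$$
It lists the states of knowledge about $Q$ that the agent may reach. The following is a dynamic analogue of the realisability problem for sets of extensions [11].

> **$(\mathcal X,\sigma)$-Realisability**
> **Given:** A finite set $Q$ and a family $\mathcal S$ of sets of outcomes on $Q$.
> **Question:** Is $\mathcal S$ the profile of a structure of $\mathcal X$ over $Q$?

**Example 1.** Take grounded semantics and the arg-IAF in which the fixed arguments $a$ and $b$ are attacked by the uncertain arguments $x$ and $y$, respectively. It has four outcomes on $\{a,b\}$. Its profile has nine members, since each of $x,y$ may be confirmed, discarded or left open. It refutes

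$$\mathsf P(\mathtt{sc}_a\land\mathtt{sc}_b)\land\mathsf P(\neg\mathtt{sc}_a\land\neg\mathtt{sc}_b)\to\Diamond\big(\mathsf P\mathtt{sc}_a\land\mathsf P\neg\mathtt{sc}_a\land\mathsf N(\mathtt{sc}_a\leftrightarrow\mathtt{sc}_b)\big).\tag{1}$$

The cIAF with the same completions has a profile with fifteen members. It satisfies (1), because the agent can learn that $x$ and $y$ are both present or both absent.

## 4 Deciding the Laws of Uncertain AFs

We treat the two families in turn and then compare them.

### 4.1 Incomplete and Rich Incomplete AFs

A **face** of the cube $\{0,1\}^n$ is a subset obtained by fixing some coordinates. The familiar simulation of Boolean circuits by AFs lets us colour the cube with outcomes at will.

**Proposition 1.** *Let $\mathcal X$ be combinatorial and $\sigma\ne na$. Let $c$ map $\{0,1\}^n$ to feasible outcomes on $Q$. There is $X\in\mathcal X$ over $Q$, with completions $G_x$ indexed by $x\in\{0,1\}^n$, such that $G_x$ has outcome $c(x)$ and the refinements of $X$ correspond to the faces. If every value of $c$ has the form $(S,S)$, then $X$ can be taken acyclic.*

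This freedom has a topological limit. Every closed walk in a cube can be contracted through squares, so a loop traced by the outcomes must be contractible too. We show that conditions on the profile can force a prescribed loop to appear. Meeting them then amounts to solving an instance of the word problem for groups.

**Theorem 1.** *Let $\mathcal X$ be combinatorial and $\sigma\neq na$. Then:*

- *$(\mathcal X,\sigma)$-Validity is $\Pi^0_1$-complete, already for formulas of depth one.*
- *$(\mathcal X,\sigma)$-Realisability is undecidable.*

Structures with a bounded number of arguments can be searched exhaustively, which gives the following.

**Corollary 1.** *Let $\mathcal X$ be combinatorial and $\sigma\neq na$. The laws of $(\mathcal X,\sigma)$ have no recursive axiomatisation. No computable function of $\varphi$ bounds the number of arguments needed to refute a non-law $\varphi$. No computable function of $|Q|$ bounds the number needed to realise a realisable profile on $Q$.*

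The formulas used for Theorem 1 mention unboundedly many arguments. This is unavoidable at depth one, where a fixed vocabulary has only finitely many inequivalent formulas. With nesting, the threshold is exactly two acceptance variables.

**Theorem 2.** *Let $\mathcal X$ be combinatorial and $\sigma\neq na$, and let $a\neq b$.*

- *$(\mathcal X,\sigma)$-Validity is $\Pi^0_1$-complete for formulas over $\{\mathtt{sc}_a,\mathtt{sc}_b\}$, and for formulas over $\{\mathtt{cr}_a,\mathtt{cr}_b\}$. If $\sigma=st$, the same holds over $\{\mathtt{cr}_a,\mathtt{sc}_a\}$.*
- *It is decidable for formulas with a single acceptance variable.*

**Remark 1.** Apart from the clause specific to $st$, the reductions only construct acyclic frameworks. Their lower bounds therefore hold for any semantics under which the only extension of an acyclic AF is its grounded extension.

Naive semantics is an exception because the status of an argument depends only on its immediate neighbours.

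**Proposition 2.** *If $\mathcal X$ is combinatorial, then $(\mathcal X,na)$-Validity is decidable.*

### 4.2 Constraints and Dependencies

In a logical formalism, every non-empty set of completions of a structure is a refinement of it. The way in which the completions are arranged then becomes invisible, and only their outcomes matter.

**Proposition 3.** *Let $\mathcal X$ be logical or the class of AFs, and let $\sigma$ be any of the nine semantics. Then $(\mathcal X,\sigma)$-Validity is decidable in exponential space. A non-law mentioning $k$ arguments is refuted by a structure with at most $3k+1$ arguments.*

### 4.3 Comparison of the Two Families

The results above give the full classification.

**Theorem 3.** *Let $\mathcal X$ be one of the nine formalisms and $\sigma$ one of the nine semantics. Validity and Realisability are both undecidable if $\mathcal X$ is combinatorial and $\sigma\neq na$. Otherwise both are decidable.*

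| | $st,co,gr,pr,se,id,ea,stg$ | $na$ |
|---|---|---|
| AFs | decidable | decidable |
| att-IAFs, arg-IAFs, IAFs, rIAFs | **undecidable** | decidable |
| d-att-IAFs, d-arg-IAFs, cIAFs$^{JM}$, cIAFs | decidable | decidable |

Measured by their sets of completions, cIAFs are strictly more expressive than the combinatorial formalisms [25]. Measured by their behaviour under refinement, the order is reversed.

**Proposition 4.** *Let $\sigma\neq na$, let $\mathcal X$ be combinatorial and let $\mathcal Y$ be logical. For every structure $Y\in\mathcal Y$ over $Q$ there is $X\in\mathcal X$ over $Q$ that satisfies the same formulas about $Q$. The laws of $(\mathcal X,\sigma)$ are strictly included in those of $(\mathcal Y,\sigma)$.*

## 5 Adding Control Arguments

So far the agent only learns. Control AFs [8] also let her act by putting arguments forward. The **control constrained IAFs** (CcIAFs) of [25] combine this ability with constraints.

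A CcIAF consists of a cIAF, a disjoint set $A^C$ of control arguments, and a set $R^C$ of attacks, each involving a control argument. Playing a **configuration** $D\subseteq A^C$ in a completion $(A,R)$ of the cIAF yields the AF
$$\big(A\cup D,\ (R\cup R^C)\cap(A\cup D)^2\big).$$
A refinement strengthens the constraint and keeps the control part.

We interpret $\mathsf N$ in the underlying cIAF and add atomic formulas $\mathsf{Con}(a)$ for **necessary sceptical controllability**. Such a formula says that some configuration makes $a$ sceptically accepted in whichever completion it is played.

For an intuitionistic formula $\varphi$, let $\varphi^{\mathsf c}$ result from replacing each $p_j$ by $\mathsf{Con}(a_j)$, with the $a_j$ distinct, and prefixing every implication with $\Box$.

**Theorem 4.** *Let $\sigma\neq na$. Then $\varphi^{\mathsf c}$ is a law of CcIAFs if and only if $\varphi\in\mathsf{ML}$. Hence the laws of CcIAFs in the language with $\mathsf{Con}$ are $\Pi^0_1$-complete.*

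The difference from Proposition 3 is that one configuration has to serve all completions. Controllability of a set of completions is therefore not determined by controllability of its members.

## 6 Discussion, Related Work and Future Directions

Our results delimit the fixed-universe method of [25]. For refinement in the logical formalisms, a universe of linear size suffices to establish general laws. For the combinatorial formalisms under the eight non-naive semantics, no computable choice of universe does. The lower bounds carry over to any richer theory of dynamics into which our language can be effectively translated.

**Intermediate logics.** The face posets of cubes are the frames of Cheq [5, 17], which Xiao proved undecidable [24]. The refinement orders of the logical formalisms are the frames of $\mathsf{ML}$. Our atoms $\mathsf N\alpha$ correspond to *negated* intuitionistic formulas. Restricting $\mathsf{ML}$ to such atoms gives inquisitive logic, which is decidable [7]. Proposition 3 adapts that fact to argumentation, and Proposition 4 is a counterpart of Litak's inclusion of Cheq in $\mathsf{ML}$ [17]. Theorems 1 and 2 show that the modal logic of cubes remains undecidable under the same restriction, even at depth one or with two variables.

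**Topological methods.** Contractibility of loops was used by Gafni and Koutsoupias [14] and by Herlihy and Rajsbaum [16] to prove that solvability of distributed tasks is undecidable. We borrow this idea. In their setting the task specifies the boundary of the disc to be filled. A profile specifies no boundary, and the main step of our proof recovers one from a closest pair of completions.

**Rewriting.** The paper [25] asks whether the rewriting of Alfano et al. [1] extends to more expressive formalisms. Proposition 4 gives a rewriting of cIAFs into IAFs that preserves refinement behaviour on any chosen arguments common to all completions. We make no claim that it has polynomial size.

**Open problems.** Under $co$, $pr$, $se$ and $stg$, one argument has three possible outcomes. We do not know whether the combinatorial laws over $\{\mathtt{cr}_a,\mathtt{sc}_a\}$ are decidable in these cases, since our reduction needs four. We also leave open the formalisms that allow only some kinds of dependency, such as $\mathsf{OR}$ alone.

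## Appendix

Truth at a given structure is decidable, and structures can be enumerated. All the validity problems are therefore in $\Pi^0_1$, and for completeness we only prove hardness.

### Boxes

Fix a combinatorial $\mathcal X$ and a finite set $A$ of arguments. A **box** is a non-empty set of valuations of the variables $\mathtt{aw}_x,\mathtt r_{x,y}$ ($x,y\in A$) defined by a conjunction of literals. If $\mathcal X$ is the class of rIAFs, we also allow clauses $\mathtt r_{x,y}\lor\mathtt r_{y,x}$ with $x\neq y$.

A box is the product of its **factors**: its projections to each $\mathtt{aw}_x$, each $\mathtt r_{x,x}$, and each pair $\{\mathtt r_{x,y},\mathtt r_{y,x}\}$. Join two points when they differ in one variable. A factor is then a point, an edge, a square, or the path $10-11-01$. So every box is a grid, that is, a Cartesian product of paths, and every product of subpaths is a sub-box.

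For points $u,w$ of a box, let $[u,w]$ be the least product of subpaths containing both. It consists of the points on shortest paths from $u$ to $w$. In particular, each of its points other than $u$ is closer to $w$ than $u$ is.

Each $X\in\mathcal X$ determines a box $B_X$ over its arguments. We require its fixed elements to be true, the attacks in none of its relations to be false, and the clauses for $R^\leftrightarrow$ to hold. The points of $B_X$ represent exactly the completions of $X$. We evaluate formulas at a box by letting $\mathsf N$ range over the AFs represented by its points and $\Box$ over its sub-boxes.

**Lemma 1.** *Let $X$ be over $Q$. Then $X$ and $B_X$ satisfy the same formulas about $Q$.*

*Proof.* A sub-box $B$ of $B_X$ describes a structure $X_B\in\mathcal X$, once we drop the arguments whose awareness variable is forced to be false. The points of $B$ represent exactly the completions of $X_B$, so sub-boxes of $B$ give refinements of $X_B$.

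Conversely, let $Y$ refine $X_B$, and let $A'$ be the set of its fixed and uncertain arguments. Every set of arguments of a completion of $Y$ is allowed by $B$. The completions with domain $A'$ show that every assignment to the attack variables on $A'\times A'$ allowed by $Y$ is allowed by $B$. Impose the conditions of $Y$ on the awareness variables and on these attack variables, and those of $B$ on the other attack variables. This defines a sub-box of $B$ that represents $\mathsf{comp}(Y)$. The lemma follows by induction on formulas. ∎

By a set of **colours** we mean pairwise exclusive and jointly exhaustive Boolean combinations of acceptance variables, each true of some feasible outcome. For $\sigma\neq na$ and a formula $\theta$ built from colours, Lemma 1 and Proposition 1 give:

> **(∗)** If $\theta$ is true at some structure of $\mathcal X$, it is true at some coloured box. If $\theta$ is true at some coloured cube, with $\Box$ ranging over faces, it is true at some structure of $\mathcal X$.

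### [Proposition 1]

*Proof.* We first build an arg-IAF. It has unattacked uncertain arguments $u_1,\dots,u_n$, and all its other arguments are fixed. Each $u_i$ attacks an argument $\bar u_i$. For each $x\in\{0,1\}^n$ there is an argument $m_x$, attacked by $\bar u_i$ when $x_i=1$ and by $u_i$ when $x_i=0$. Let $G_x$ be the completion that contains $u_i$ iff $x_i=1$. Its grounded extension contains $m_x$ and attacks every other $m_y$.

Each $a\in Q$ attacks and is attacked by a new argument $a''$. There is also a self-attacking argument $z$. If $c(x)=(C,S)$, then $m_x$ attacks every $a\in Q\setminus C$ and every $a''$ with $a\in S$. It also attacks $z$, unless $c(x)=(\emptyset,Q)$.

If $c(x)=(\emptyset,Q)$, then $\sigma=st$ and $G_x$ has no stable extension, as required. Otherwise the grounded extension meets $Q$ in $S$, and its range contains everything except the pairs $\{a,a''\}$ with $a\in C\setminus S$. The complete extensions add at most one member of each such pair, chosen freely. The preferred extensions add exactly one and are stable. Hence the outcome is $(C,S)$ for $co,pr,st,se,stg$. If $C=S$, there is just one complete extension, and the outcome is also $(C,S)$ for $gr,id,ea$.

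If all values have the form $(S,S)$, we may omit $z$ and the $a''$, which makes the framework acyclic.

For an att-IAF, make $u_i$ fixed and give it an uncertain attack from a new unattacked argument, with $x_i=1$ meaning that the attack is absent. We use this version when $\mathcal X$ is the class of att-IAFs, and the first version otherwise. In each case the sub-boxes of $B_X$ are the faces. ∎

### [Theorem 1]

Let $\mathcal K$ be a finite simplicial complex. Let $\gamma$ be a cycle that is a full subcomplex of $\mathcal K$, meaning that every simplex with all its vertices on $\gamma$ belongs to $\gamma$. Divide $\gamma$ into four consecutive arcs, each with at least one edge, called *left*, *bottom*, *right* and *top*. These arcs are full as well.

Whether $\gamma$ is contractible in $\mathcal K$ is a $\Sigma^0_1$-hard question. Indeed, by the Novikov–Boone construction there is a finitely presented group whose word problem is $\Sigma^0_1$-complete [23]. Given a word, triangulate the presentation complex, attach an annulus along the word, and let $\gamma$ be its free boundary. A barycentric subdivision makes $\gamma$ full. It is contractible iff the word equals the identity.

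A **filling** is a map $\tau$ from $\{0,\dots,m\}\times\{0,\dots,n\}$, with $m,n\ge1$, to the vertices of $\mathcal K$ such that:

- the values at the corners of each unit cell span a simplex; and
- the values on each side of the rectangle lie on the arc of the same name.

**Lemma 2.** *The cycle $\gamma$ is contractible iff there is a filling.*

*Proof.* The arcs are contractible, and consecutive arcs share just one vertex. So $\gamma$ is contractible iff some continuous map $H:[0,1]^2\to|\mathcal K|$ sends each side into its arc.

A filling gives such a map by bilinear interpolation on each cell. The sides stay in their arcs by fullness.

Conversely, given $H$, Lebesgue's lemma provides a grid so fine that the cells around each grid point $(i,j)$ are all mapped into the open star of one vertex, which we call $\tau(i,j)$. For a point $p$ of a cell, the four corner values are vertices of the least simplex containing $H(p)$, so they span a simplex. If $p$ is a grid point on a side, that least simplex belongs to the corresponding arc. Hence $\tau$ is a filling. ∎

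*Proof of Theorem 1.* Our colours are the triples $(t,f,g)$, where $t$ is a vertex of $\mathcal K$ and $f,g\in\{\mathsf s,0,1,2,\mathsf e\}$ are called **phases**. To encode them, choose a large enough $Q$ and a surjection from the subsets of $Q$ to the triples, and apply it to the set of sceptically accepted members of $Q$.

A non-empty set $O$ of colours is **legal** if:

- **(L1)** the pairs $(f,g)$ occurring in $O$ form a product $F\times G$;
- **(L2)** if $|F|\le2$ and $|G|\le2$, the vertices $t$ occurring in $O$ span a simplex;
- **(L3)** for each $(t,f,g)\in O$, the vertex $t$ is on the left arc if $f=\mathsf s$, on the right arc if $f=\mathsf e$, on the bottom arc if $g=\mathsf s$, and on the top arc if $g=\mathsf e$.

Let $\mathit{start}$ and $\mathit{end}$ be the disjunctions of the colours with phases $(\mathsf s,\mathsf s)$ and $(\mathsf e,\mathsf e)$, respectively. Put

$$\theta=\mathsf P\mathit{start}\land\mathsf P\mathit{end}\land\Box\bigvee_{O\text{ legal}}\Big(\mathsf N\bigvee O\land\bigwedge_{d\in O}\mathsf Pd\Big).$$

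This formula has depth one and is computable from $(\mathcal K,\gamma)$. We show that it has a model in $\mathcal X$ iff a filling exists.

*From a filling to a model.* Let $\tau$ be a filling of size $m\times n$. Define $\pi_m(0)=\mathsf s$, $\pi_m(m)=\mathsf e$, and $\pi_m(i)=i\bmod 3$ for $0<i<m$. Writing $|x|$ for the number of ones in $x$, colour $(x,y)\in\{0,1\}^m\times\{0,1\}^n$ with
$$\big(\tau(|x|,|y|),\ \pi_m(|x|),\ \pi_n(|y|)\big).$$
On any face, $(|x|,|y|)$ ranges over a product of two intervals, which gives (L1). Three consecutive integers have three different phases. So under the hypothesis of (L2) this product lies in one cell, and (L2) follows. The condition on the sides of $\tau$ gives (L3). The cube thus satisfies $\theta$, and (∗) applies.

*From a model to a filling.* By (∗), some coloured box satisfies $\theta$. Write $t(u),f(u),g(u)$ for the components of the colour of a point $u$. Choose a *start* point $v$ and an *end* point $w$ at minimum distance. Then $v$ is the only *start* point of $[v,w]$.

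Identify $[v,w]$ with a grid $\prod_i\{0,\dots,w_i\}$, where all $w_i\geq1$, so that $v=0$. Let $e_i$ be the unit vectors. We prove three claims, each of which also holds with the roles of $f$ and $g$ exchanged.

**(a)** *If $g(u)=\mathsf s$, then $g=\mathsf s$ throughout $[0,u]$.*

Suppose $g$ takes a value $j\neq\mathsf s$ there. By (L1), some $u'\in[0,u]$ has phases $(\mathsf s,j)$. By (L1) again, $[u',u]$ contains a point with phases $(\mathsf s,\mathsf s)$, which must be $0$. Since $u'\le u$ coordinatewise, this forces $u'=0$, contradicting $g(u')=j$.

Let $I=\{i\mid g(e_i)=\mathsf s\}$ and $J=\{i\mid f(e_i)=\mathsf s\}$. These sets are disjoint because the *start* point is unique. They cover all coordinates, by (L1) for the edges $\{0,e_i\}$. Write $u=u_I+u_J$ accordingly.

**(b)** *We have $g(u)=\mathsf s$ iff $u_J=0$.*

The forward direction follows from (a). Suppose $u_J=0$ and $g(u)\neq\mathsf s$. By (L1), some $u'\in[0,u]$ has phases $(\mathsf s,g(u))$, and $u'\neq0$. Take $i$ with $u'_i>0$. Then $i\in I$, while (a) for $f$ gives $i\in J$. This is impossible.

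**(c)** *We have $f(u)=f(u_I)$.*

By (b), $u_I$ is the only point of $[u_I,u]$ where $g=\mathsf s$. By (L1), the phases $(f(u),\mathsf s)$ occur in this sub-box. They therefore occur at $u_I$.

In particular $f(w_I)=g(w_J)=\mathsf e$, so $w_I$ and $w_J$ are non-zero. Take shortest paths $0=x_0,\dots,x_m=w_I$ and $0=y_0,\dots,y_n=w_J$, and put
$$\tau(i,j)=t(x_i+y_j).$$
By (c), the phases of $x_i+y_j$ are $(f(x_i),g(y_j))$. The four points of a unit cell thus form a sub-box with at most two values of $f$ and two of $g$. By (L2), their $\tau$-values span a simplex. On the four sides we have $f=\mathsf s$, $f=\mathsf e$, $g=\mathsf s$ and $g=\mathsf e$, so (L3) places the values on the required arcs. Hence $\tau$ is a filling.

By Lemma 2, $\neg\theta$ is a law iff $\gamma$ is not contractible. This proves the first item.

For the second, observe that the truth of $\theta$ at a structure can be read off its profile on $Q$. There are finitely many families of sets of outcomes on $Q$. An algorithm for Realisability, applied to each of them, would therefore decide whether $\theta$ has a model. ∎

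### [Theorem 2]

Each set of variables in the first item provides four colours, which we call $r,c_0,c_1,c_2$. A point of colour $r$ is **red**. Points of colour $c_i$ have **level** $i\in\mathbb Z_3$, and red points have level $0$. Let $\ell_i$ say that the level is $i$.

A **height function** on a coloured box is an integer-valued map that is congruent to the level modulo 3 and changes by at most one along each edge. Heights will give us arbitrarily many labels with only four colours. With second indices taken modulo 3, define

$$\kappa_{0,i}=\mathsf P\ell_i,\qquad\kappa_{n+1,i}=\Diamond(\kappa_{n,i}\land\kappa_{n,i+1}\land\neg\kappa_{n,i+2}),$$

$$\mathit{Lift}=\Box(\kappa_{1,0}\land\kappa_{1,1}\land\kappa_{1,2}\to\kappa_{3,0}\lor\kappa_{3,1}\lor\kappa_{3,2}).$$

**Lemma 3.**

1. *If $B$ has a height function $h$, then $B\models\kappa_{n,i}$ iff $h(B)$ contains $\{a,\dots,a+n\}$ for some $a\equiv i\pmod 3$.*
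2. *$B$ has a height function iff $B\models\mathit{Lift}$.*

*Proof.* (1) Boxes are connected, so the heights of each sub-box form an interval. Moreover, every subinterval $\{a,\dots,b\}$ of $h(B)$ is the set of heights of a sub-box. To see this, take $u,w$ of heights $a,b$ at minimum distance. If a point of $[u,w]$ were higher than $b$, a shortest path from $u$ to it would meet height $b$ at a point closer to $u$ than $w$ is. Symmetrically, no point of $[u,w]$ is lower than $a$.

Now use induction on $n$, the case $n=0$ being immediate. A sub-box with heights $\{a,\dots,b\}$ satisfies $\kappa_{n,j}$ exactly for the residues $j$ of $a,\dots,b-n$. These residues are exactly $i$ and $i+1$ iff $a\equiv i$ and $b=a+n+1$. Together with the previous paragraph, this gives the claim for $n+1$.

(2) The forward direction follows from (1). Conversely, give each oriented edge the increment in $\{-1,0,1\}$ congruent to its change of level. Around a unit square the increments sum to $0$ or $\pm3$.

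If they sum to $\pm3$, the edges of the square show all three pairs of distinct levels, so the square satisfies all three $\kappa_{1,i}$. Its proper sub-boxes are points, edges, and at most one path with two edges. It therefore satisfies at most one $\kappa_{2,i}$, and hence no $\kappa_{3,i}$. This contradicts $\mathit{Lift}$.

So the sum is $0$ around every unit square. These squares generate the cycles of a grid, and the increments integrate to a height function. ∎

*Proof of Theorem 2.* By (M1), it suffices for the first item to reduce $\mathsf{ML}$ to Validity. Let $\varphi$ be an intuitionistic formula in $p_1,\dots,p_k$, and let $q=k+2$. Define

$$\begin{aligned}
\rho_{n,i}&=\kappa_{n,i}\land\neg\kappa_{n,i+1}\land\neg\kappa_{n,i+2}, &
\mathit{high}_j&=\mathsf Pr\land\kappa_{j,0},\\
\mathit{dir}_i&=\Diamond\big(\mathsf Pr\land\mathsf Pc_i\land\mathsf N(r\lor c_i)\big), &
\mathit{pure}_i&=\mathsf Pr\land\textstyle\bigwedge_{j\neq i}\neg\mathit{dir}_j,\\
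\iota&=\Diamond(\mathit{pure}_0\land\mathit{high}_q), &
\mu&=\Diamond(\mathit{pure}_2\land\mathsf Pc_0),\\
\lambda_j&=\Diamond\big(\mathit{high}_{j+1}\land\neg\Diamond(\mathit{pure}_0\land\mathit{high}_{j+1})\big), &
W&=\iota\land\mathit{dir}_2 .
\end{aligned}$$

Given a height function, $\rho_{n,i}$ says that the heights are exactly $\{a,\dots,a+n\}$ for some $a\equiv i$. The sub-boxes satisfying $W$ will be the points of a Kripke model. Define a translation that commutes with $\bot,\land,\lor$ and has
$$p_j^*=\neg\lambda_j,\qquad(\psi\to\chi)^*=\Box(W\land\psi^*\to\chi^*).$$
Let $\theta$ be the conjunction of $\mathit{Lift}$ and

- **(T1)** $\Box\big(\mathsf Pr\to\bigvee_{n\le q+2}(\rho_{n,0}\lor\rho_{n,2})\big)$;
- **(T2)** $\mathit{high}_{q+1}\land\Box(\mathit{high}_{q+1}\to\iota\land\mu)$;
- **(T3)** $\Box(\iota\land\mu\to\neg\varphi^*)$.

We show that $\theta$ has a model in $\mathcal X$ iff $\varphi\notin\mathsf{ML}$.

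*From a refutation to a model.* Suppose $\varphi$ fails at $M$ in a model on the non-empty subsets of $M$. We may assume $|M|\geq2$: otherwise add an element and make all variables false at the new subsets.

Take a set $I$ of $2q$ further coordinates, and write the points of the cube as pairs $(J,T)$ with $J\subseteq M$ and $T\subseteq I$. Put $h(J,T)=\lfloor|T|/2\rfloor+\varepsilon(J,T)$, where

$$\varepsilon(J,T)=\begin{cases}
-1&\text{if }T=\emptyset\text{ and }\emptyset\neq J\neq M,\\
1&\text{if }|T|=2j+1\text{ with }1\le j\le k,\ J\neq\emptyset,\text{ and }p_j\text{ is false at }J,\\
1&\text{if }|T|\ge2q-1\text{ and }J=M,\\
0&\text{otherwise.}
\end{cases}$$

For fixed $T$, the map $h$ takes at most two values, which are consecutive. For fixed $J$, adding an element to $T$ raises $h$ by $0$ or $1$. Colour $(\emptyset,\emptyset)$ red and every other point $c_{h\bmod3}$. Then $h$ is a height function with values between $-1$ and $q+1$, so $\mathit{Lift}$ and (T1) hold. A face satisfies $\mathit{high}_j$ iff it contains the red point and a point of height at least $j$.

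The faces containing the red point are
$$F(J,T)=\{(J',T')\mid J'\subseteq J,\ T'\subseteq T\}.$$
The neighbours of the red point have colour $c_2$ in the directions of $M$ and $c_0$ in those of $I$. Hence $F(J,T)$ satisfies:

- $\mathit{pure}_0$ iff $J=\emptyset$, and $\mathit{pure}_2$ iff $T=\emptyset$;
- $\iota$ iff $T=I$, and $\mu$ iff $J=M$;
- $\mathit{high}_{q+1}$ iff it is the whole cube.

This gives (T2). It also shows that $W$ holds exactly at the faces $F(J,I)$ with $J\neq\emptyset$.

Such a face satisfies $\lambda_j$ iff it has a point $(J',T)$ with $\lfloor|T|/2\rfloor\le j<h(J',T)$. Since $j\le q-2$, this means that $p_j$ is false at some non-empty $J'\subseteq J$, or equivalently at $J$. By induction, $F(J,I)\models\psi^*$ iff $\psi$ holds at $J$. So (T3) holds, and (∗) gives a model in $\mathcal X$.

*From a model to a refutation.* By (∗), some coloured box satisfies $\theta$. By Lemma 3 it has a height function $h$.

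*Step 1: heights are absolute.* Let $v$ be red. If some point had height $h(v)-2$, take such a point $u$ nearest to $v$. The least height in $[v,u]$ would be $h(v)-2\equiv1$, contrary to (T1). By connectedness, $h\geq h(v)-1$ everywhere. Heights of red points are congruent modulo 3, so they are all equal, and we normalise them to $0$. Since $h\geq-1$, a sub-box satisfies $\mathit{high}_j$ iff it contains a red point and a point of height at least $j$.

*Step 2: isolating a red point.* By (T2), we can choose a red $v$ and a point $w$ of height $q+1$ at minimum distance. Then $v$ is the only red point of $F=[v,w]$. If $\mathcal X$ is the class of rIAFs, we shrink $F$ further: in each square factor where $v$ has the value $10$ or $01$, we delete $00$. The resulting box $F$ still contains $v$ and $w$.

Let $L$ be the poset of sub-boxes of $F$ containing $v$. It is the product of the corresponding posets of the factors. Each of these is a chain, the four-element Boolean lattice, or that lattice with a new top. The last case arises only for rIAFs, in a square where $v$ has the value $11$. Thus $L$ is a finite distributive lattice. We write $\sqcap,\sqcup$ for its operations and $\mathbf 0=\{v\}$ for its least element.

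The atoms of $L$ are the edges $\{v,v'\}$. Say that such an atom has **sort** $i$ if $v'$ has colour $c_i$. Since $v$ is the only red point, an element of $L$ satisfies $\mathit{dir}_i$ iff it lies above an atom of sort $i$.

*Step 3: extracting a Kripke model.* By (T2), $F\models\iota\land\mu$. Choose $Y\in L$ minimal with $Y\models\mathit{pure}_0\land\mathit{high}_q$, and $Z\in L$ with $Z\models\mathit{pure}_2\land\mathsf Pc_0$. Then $Z\neq\mathbf0$. Also $Y\sqcap Z=\mathbf0$, because they share no atom. Let $G=Y\sqcup Z$. It satisfies $\iota\land\mu$, so $G\models\neg\varphi^*$ by (T3).

Suppose a sub-box $B$ of $G$ satisfies $\iota$, with witness $B'$. Both contain $v$, so both belong to $L$. Since $B'\sqcap Z=\mathbf0$, distributivity gives $B'\subseteq Y$, and minimality gives $B'=Y$. Consequently $B=Y\sqcup(B\sqcap Z)$. In a distributive lattice, an atom below a join is below one of its terms. So $B\models\mathit{dir}_2$ iff $B\sqcap Z\neq\mathbf0$.

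It follows that $D\mapsto Y\sqcup D$ is an order isomorphism from
$$\{D\in L\mid\mathbf0\neq D\subseteq Z\}$$
onto the sub-boxes of $G$ that satisfy $W$. Its domain is a finite distributive lattice without its least element.

Make $p_j$ true at $D$ iff $Y\sqcup D\models\neg\lambda_j$. This is inherited downwards, because $\lambda_j$ begins with $\Diamond$. By induction, $\psi$ holds at $D$ iff $Y\sqcup D\models\psi^*$. So $\varphi$ fails at $Z$, and $\varphi\notin\mathsf{ML}$ by (M2). This proves the first item.

For the second item, consider the set of truth values that the single variable takes on the completions of a structure. If it has two elements, all three of its non-empty subsets arise from refinements, namely from the structure itself and from single completions. By induction, truth depends only on this set. Its three possible values all occur by Proposition 1, and can be checked in turn. ∎

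### [Proposition 2]

*Proof.* Under naive semantics, $a$ is credulously accepted iff it does not attack itself. It is sceptically accepted iff, in addition, every argument in conflict with it attacks itself.

Let $Q$ be the set of arguments in $\varphi$. The outcome on $Q$ depends only on the attack variables within $Q$ and, for each $x\notin Q$, on the block of variables
$$\mathtt{aw}_x,\quad\mathtt r_{x,x},\quad\mathtt r_{x,a},\quad\mathtt r_{a,x}\qquad(a\in Q).$$
By Lemma 1 we may work with boxes. Sub-boxes are chosen factor by factor, so deleting the remaining factors does not affect truth.

A box is now given by a box for the attacks within $Q$, together with a map from $A\setminus Q$ to the finite set of boxes over one block. Such a map is a tuple of subsets of $A\setminus Q$. The following are first-order definable from these tuples: describing a structure of $\mathcal X$, being a sub-box of another box, and being a single point with a given outcome.

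Both $\Box$ and $\mathsf N$ thus become monadic second-order quantifiers, combined with finite conjunctions over the part within $Q$. We effectively obtain a monadic second-order sentence that is true of a set of size $n$ iff $\varphi$ has a counterexample with $n$ arguments outside $Q$. Finite satisfiability of such sentences is decidable [6]. ∎

### [Proposition 3]

*Proof.* In a logical formalism any single completion can be excluded. This is clear for constraints. For dependencies, let $Y$ and $Z$ be the uncertain elements that are present and absent in the completion. Use $Y\Rightarrow Z$, or $\mathsf{OR}(Z)$ if $Y$ is empty, or $\mathsf{NAND}(Y)$ if $Z$ is empty.

Hence the profile of $X$ consists of all non-empty subsets of $\mathsf{out}(X)$. This is trivially so for AFs too. By induction, truth at $X$ depends only on $\mathsf{out}(X)$, with $\Box$ ranging over its non-empty subsets. There are at most $4^k$ outcomes, so this recursion runs in exponential space. It remains to identify the possible sets $\mathsf{out}(X)$ and to realise them with few arguments.

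Take the AF with arguments $a,a',a''$ for each $a\in Q$, and one more argument $z$. Let $a'$ attack $a$, let $a$ and $a''$ attack each other, and let $z$ attack itself.

Suppose $\sigma\neq na$. A feasible outcome $(C,S)$ with $S\subseteq C$ is the outcome of the subframework induced by
$$Q\cup\{a'\mid a\in Q\setminus C\}\cup\{a''\mid a\in C\setminus S\}.$$
The stable outcome $(\emptyset,Q)$ is that of the subframework on $Q\cup\{z\}$. So every non-empty set of feasible outcomes is realised by a d-arg-IAF with $3k+1$ arguments, and thus by both kinds of constrained IAF. For d-att-IAFs, keep the omitted arguments and delete the attacks involving them instead.

For $\sigma=na$, use a self-attack on $a$ in place of the attack from $a'$. Again every non-empty set of feasible outcomes is realised, except in the class of d-arg-IAFs. There the self-attacks on $Q$ are the same in all completions, and the realisable sets are exactly those in which $C$ is constant.

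For plain AFs, the possible sets are the singletons of feasible outcomes. ∎

### [Theorem 3]

*Proof.* The undecidable cases are Theorem 1. In the others, Validity is decidable by Propositions 2 and 3. For a set $O$ of outcomes, let $\chi_O$ be a formula of depth zero saying that $\mathsf{out}(X)=O$. Then $X$ has profile $\mathcal S$ iff it satisfies
$$\Box\bigvee_{O\in\mathcal S}\chi_O\land\bigwedge_{O\in\mathcal S}\Diamond\chi_O.$$
So Realisability is decidable whenever Validity is. ∎

### [Proposition 4]

*Proof.* Let $\mathsf{out}(Y)=\{o_1,\dots,o_m\}$. Colour $x\in\{0,1\}^{m-1}$ with $o_i$, where $i$ is least such that $x_i=1$, and with $o_m$ if there is no such $i$. Let $X$ be given by Proposition 1.

Suppose a face has outcome set $O$, and let $\emptyset\neq O'\subseteq O$. Let $i$ be the largest index in $O'$. Fix $x_i=1$ if $i<m$, and fix $x_j=0$ for each $j<i$ with $o_j\notin O'$. This is consistent with the face because $o_i\in O$, and it gives a subface with outcome set $O'$.

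Truth at $X$ is therefore computed by the same recursion on sets of outcomes as truth at $Y$. This proves the first claim and the inclusion.

Formula (1) is a law of $\mathcal Y$, since one may refine to two completions witnessing its antecedent. It fails in $\mathcal X$, by Proposition 1 applied to the coloured square of Example 1. ∎

### [Theorem 4]

*Proof.* Let $M$ be the set of completions of the cIAF underlying a given CcIAF. Refinements correspond to the non-empty subsets of $M$, and $\mathsf{Con}(a_j)$ is inherited by subsets. We obtain a Kripke model in which $\psi$ holds at $J$ iff $\psi^{\mathsf c}$ is true at the refinement $J$. So if $\varphi\in\mathsf{ML}$, then $\varphi^{\mathsf c}$ is a law.

Conversely, we show that every model on the non-empty subsets of a finite set $M$ arises in this way. Take the acyclic arg-IAF of Proposition 1 with uncertain arguments $u_x$ for $x\in M$ and $d_J$ for $\emptyset\neq J\subseteq M$. Choose its outcomes so that $a_j$ is accepted iff the uncertain arguments present are exactly one $u_x$ and one $d_J$, with $x\in J$ and $p_j$ true at $J$.

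Turn the $d_J$ into control arguments and the attacks leaving them into control attacks. Constrain the rest of the framework so that exactly one $u_x$ is present. Its completions then correspond to the elements of $M$.

At the refinement $J'$, the formula $\mathsf{Con}(a_j)$ is true iff $J'\subseteq J$ for some $J$ at which $p_j$ is true. This holds iff $p_j$ is true at $J'$. So if $\varphi\notin\mathsf{ML}$, then $\varphi^{\mathsf c}$ is not a law. Hardness follows from (M1). ∎
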